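# Linear Convergence without Strong Convexity for Accelerated Multiobjective Optimization over Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of a distribution that is Pareto optimal for the Kullback–Leibler (KL) divergences to several log-concave targets. For convex and $L$-smooth potentials, the accelerated proximal gradient method MWAPG (Nguyen, 2026) reaches accuracy $\epsilon$ in $O(\sqrt{LR/\epsilon})$ proximal steps, where $R$ is a squared Wasserstein radius. Its linear rate requires $m$-strongly convex potentials. We show that strong convexity can be dropped. Our first method restarts the momentum and discards a small amount of mass at each restart. Under the assumptions of the convex case, it needs $O\big(\sqrt{LR}+\sqrt{LC_P}\log(1/\epsilon)\big)$ steps. Here $C_P$ is the Poincaré constant of the Pareto set, which is always finite and is at most $1/m$. Our second method discards nothing and keeps the base measure and oracles of MWAPG. It needs $O(\log^2(1/\epsilon))$ steps. We also give an instance on which the error of MWAPG stays above $c/(k\log k)^2$.

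## 1 Introduction

Multi-task and federated Bayesian inference produce several posteriors $\pi_i\propto e^{-V_i}$ and ask for one distribution that serves all of them. This leads to the Pareto problem
$$
\min_{\mu\in\mathcal P_2(\mathbb R^d)}\big(G_1(\mu),\dots,G_K(\mu)\big),\qquad G_i(\mu)=\mathrm{KL}(\mu\|\pi_i).\tag{1}
$$
Nguyen (2026) lifts (1) to a Hilbert space $\mathcal L^2(\nu)$ of transport maps and runs an accelerated proximal gradient method there. For convex, $L$-smooth potentials, Theorem 5.3 of that paper bounds the merit function $u_0$ after $k$ steps by $2LR/(k+1)^2$. Theorem 5.4 gives the rate $(1-\sqrt{m/L})^k$ when every potential is $m$-strongly convex.

Both proofs use the entropy only as a convex function. Exploiting its curvature meets two obstacles. First, the usual restart argument needs an inequality $\mathcal W_2^2\le C\,\mathrm{KL}$. This forces Gaussian tails and fails for $V(x)=\sqrt{1+x^2}$. Second, the method measures distances in $\mathcal L^2(\nu)$, where they can be much larger than $\mathcal W_2$. We overcome both obstacles by controlling the tails between restarts. **We make the following contributions.**

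**Linear rate in the convex case.** MWAPG-T trims the current measure at each restart and takes the result as the new base measure. It reaches accuracy $\epsilon$ within
$$
6\sqrt{LR}+\sqrt{LC_P}\,\big(4+16\log(1/\epsilon)\big)
$$
proximal steps (Theorem 5.4). The bound has no further dependence on $d$ or $K$, and it requires no warm start. The same order is attainable without knowing $R$ or $C_P$ (Corollary 5.5).

**Polylogarithmic complexity with unchanged oracles.** MWAPG-P only adds an explicit penalty to the potentials and restarts. Knowing only $L$, it converges at the rate $e^{-c\sqrt k}$ (Theorem 5.7). The proof rests on a quadratic growth inequality for KL on the cone of optimal transport maps, valid for every base measure (Proposition 5.6).

**A stronger error measure.** Our bounds control $u_0$, the KL divergence to one explicit Pareto point, and the improvement of every objective (Proposition 3.2).

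**Separation.** On a one-dimensional instance, the $O(1/k^2)$ bound for MWAPG is sharp up to logarithms (Proposition 5.8). A finer analysis of the original method therefore cannot give our rates.

To our knowledge, both upper bounds are new even for $K=1$.

## 2 Related work

**Multiobjective first-order methods.** The subproblem of Nguyen (2026) comes from Tanabe et al. (2023). We freeze its anchor, which turns the iteration into FISTA (Beck & Teboulle, 2009) for a maximum of functions, as in Nesterov (2004, Section 2.3). Averaging the dual weights follows Nesterov (2005) and Tseng (2008). Restarting under quadratic growth is classical; see Necoara et al. (2019).

**Optimization over measures.** For one objective, Ushiyama et al. (2026) and Nylöf et al. (2026) prove $O(1/k^2)$ rates, and linear rates under strong convexity. Nylöf et al. also show that these rates are optimal over general composite objectives. That lower bound does not conflict with our results, which are specific to the entropy. The fully implicit JKO scheme converges linearly under a log-Sobolev inequality (see Dugar & Liang, 2026), which log-concavity does not imply. For log-concave targets, a square-root dependence on the Poincaré constant is known for underdamped Langevin dynamics (Cao et al., 2023). Related samplers (Yuan et al., 2026) are analysed through pointwise queries, a different cost model.

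**Rejection steps and penalties.** Hertrich & Gruhlke (2024) alternate JKO steps with the rejection of over-represented particles. Our trimming is a hard-threshold version of their idea. Duan et al. (2026) prove exponential convergence of a fully implicit scheme that combines transport with reweighting. A quadratic penalty outside a ball was used for Langevin Monte Carlo by Chewi et al. (2022).

**Transport inequalities.** Cattiaux & Guillin (2006) showed that a Poincaré inequality gives a quadratic transport inequality for bounded densities. We use the $\chi^2$ form studied by Jourdain (2012) and Liu (2020). With $\mathcal W_2$ on its left side, Proposition 5.6 follows, up to the constant, from Holley & Stroock (1987) and Otto & Villani (2000). We need the larger distance between maps. The usual stability bounds for that distance (e.g., Delalande & Mérigot, 2023) are of Hölder type and restrict the base measure.

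**Table 1.** Order of the number of proximal steps needed for $u_0\le\epsilon$. Initial gaps inside logarithms are omitted.

| Method | Potentials | Steps |
|---|---|---|
| MWAPG-C (Nguyen, 2026) | convex | $\sqrt{LR/\epsilon}$ |
| MWAPG-SC (Nguyen, 2026) | strongly convex | $\sqrt{L/m}\,\log(1/\epsilon)$ |
| **MWAPG-P** | convex | $\sqrt{L(R+\mathrm{Var}\,\mu_0)}\,\log^2(1/\epsilon)$ |
| **MWAPG-T** (with trimming) | convex | $\sqrt{LR}+\sqrt{LC_P}\,\log(1/\epsilon)$ |

## 3 Setting

**Notation.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P_2^{\rm ac}$ for those with a density. A measure and its density share one symbol. Let $H(\mu)=\int\mu\log\mu$, with $H=+\infty$ outside $\mathcal P_2^{\rm ac}$, and let $\chi^2(\mu\|\pi)=\mathrm{Var}_\pi(\mu/\pi)$. For $\lambda$ in the simplex $\Delta_K$, set
$$
V_\lambda=\sum_i\lambda_iV_i,\qquad \Lambda(\lambda)=\log\int e^{-V_\lambda},\qquad \pi_\lambda=e^{-V_\lambda-\Lambda(\lambda)}.
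$$

**Assumption 3.1.**

- **(A1)** Every $V_i:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and satisfies $\int e^{-V_i}<\infty$.
- **(A2)** The initial measure satisfies $\mu_0\in\mathcal P_2^{\rm ac}$ and $H(\mu_0)<\infty$.

These are the first two of the three assumptions of Nguyen (2026), and they are in force throughout.

**Objectives.** We add constants to the potentials so that $H(\mu_0)+\int V_i\,d\mu_0=0$ for all $i$. A common constant does not affect our algorithms, so only the numbers $\int V_i\,d\mu_0$ are needed. Define
$$
J_i(\mu)=H(\mu)+\int V_i\,d\mu,\qquad J=\max_iJ_i,\qquad J_\lambda=\sum_i\lambda_iJ_i .
$$
Then $J_i=G_i-G_i(\mu_0)$, and
$$
J_\lambda(\mu)=\mathrm{KL}(\mu\|\pi_\lambda)-\Lambda(\lambda).\tag{2}
$$

**Hilbert-space lifting.** For $\nu\in\mathcal P_2^{\rm ac}$, let $\mathcal K_\nu\subset\mathcal L^2(\nu)$ be the set of maps that agree $\nu$-a.e. with the gradient of a convex function. We use three standard facts (Ambrosio et al., 2005; Nguyen, 2026, Lemma 3.2).

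- $\mathcal K_\nu$ is a closed convex cone. Each $\rho\in\mathcal P_2$ equals $(Z_\rho)_\#\nu$ for exactly one $Z_\rho\in\mathcal K_\nu$, and $\|\mathrm{Id}-Z_\rho\|_\nu=\mathcal W_2(\nu,\rho)$.
- $\tilde F_i(X)=\int V_i(X)\,d\nu$ is convex and $L$-smooth on $\mathcal L^2(\nu)$, with gradient $\nabla V_i\circ X$.
- The function $h$ equal to $H(X_\#\nu)$ on $\mathcal K_\nu$, and to $+\infty$ elsewhere, is proper, convex and lower semicontinuous.

**Pareto optimality and merit function.** By Nguyen (2026, Proposition 3.3), the weakly Pareto optimal measures are the $\pi_\lambda$, and for $H(\mu)<\infty$,
$$
u_0(\mu):=\sup_\rho\min_i\,[G_i(\mu)-G_i(\rho)]=\min_{\lambda\in\Delta_K}\mathrm{KL}(\mu\|\pi_\lambda).
$$
The Pareto radius $R$ is the supremum of $\mathcal W_2^2(\mu_0,\pi_\lambda)$ over those $\lambda$ with $J(\pi_\lambda)\le0$.

**Proposition 3.2 (Limit point).** *The functional $J$ has a unique minimizer, which is a Pareto point $\pi^*=\pi_{\lambda^*}$. The gap $\mathcal E=J-J(\pi^*)$ satisfies*
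$$
u_0(\mu)\le\mathrm{KL}(\mu\|\pi^*)\le\mathcal E(\mu).\tag{3}
$$
*These statements hold for any additive constants in the $V_i$. With our choice of constants, $J(\pi^*)=-u_0(\mu_0)$.*

Thus $\mathcal E(\mu)\le\epsilon$ also gives $G_i(\mu)\le G_i(\mu_0)-u_0(\mu_0)+\epsilon$ for every $i$. Up to $\epsilon$, this is the largest improvement that all objectives can share. We put $R_*=\mathcal W_2^2(\mu_0,\pi^*)$, so that $R_*\le R$.

**Poincaré constant.** Let $C_P$ be the smallest constant such that $\mathrm{Var}_{\pi_\lambda}(g)\le C_P\int|\nabla g|^2d\pi_\lambda$ for all smooth $g$ and all $\lambda\in\Delta_K$. Set $\kappa=LC_P$. Assumption (A1) implies $1\le\kappa<\infty$ (Appendix A).

For $m$-strongly convex potentials, $\kappa\le L/m$ (Brascamp & Lieb, 1976). For $V_i(x)=\sum_l\sqrt{1+(x_l-a_{il})^2}$ with $|a_{il}|\le1$, we have $m=0$, but $\kappa$ is bounded independently of $d$ by tensorization.

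## 4 Restarted multiobjective Wasserstein gradient methods

**Proximal step with a fixed anchor.** Given $Y\in\mathcal L^2(\nu)$, let $\psi_i(Z)=\tilde F_i(Y)+\langle\nabla V_i\circ Y,Z-Y\rangle_\nu$ and
$$
X^+=\arg\min_Z\ \max_i\psi_i(Z)+h(Z)+\tfrac L2\|Z-Y\|_\nu^2.\tag{4}
$$
This is the subproblem of Nguyen (2026), anchored at $\mu_0$ instead of the current iterate. It has a unique solution by strong convexity. Since $\max_i\psi_i$ is continuous, the subdifferential sum rule gives $\lambda\in\Delta_K$ with
$$
\sum_i\lambda_i\psi_i(X^+)=\max_i\psi_i(X^+),\qquad L(Y-X^+)-\nabla V_\lambda\circ Y\in\partial h(X^+).\tag{5}
$$
These are the dual weights that MWAPG already computes.

**Algorithm 1: $\mathrm{Epoch}(\nu,X^0,N)$.**

1. Set $X^{-1}=X^0$ and $t_0=0$.
2. For $k=0,\dots,N-1$, set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $Y^k=X^k+\frac{t_k-1}{t_{k+1}}(X^k-X^{k-1})$. Obtain $(X^{k+1},\lambda^k)$ from (4)–(5) at $Y=Y^k$.
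3. Return $X^N$ and $\bar\lambda=t_N^{-2}\sum_{k<N}t_{k+1}\lambda^k$.

Since $t_{k+1}=t_{k+1}^2-t_k^2$, we have $\bar\lambda\in\Delta_K$.

**Trimming.** For $\mu\in\mathcal P_2^{\rm ac}$ and $\delta\in(0,1)$, choose a set $A$ and a threshold $a$ such that
$$
\mu(A)=1-\delta,\qquad \log\mu+V_\lambda\le a\ \text{ on }A,\qquad \log\mu+V_\lambda\ge a\ \text{ on }A^c .
$$
This is possible because $\mu$ has no atoms. We define $\mathrm{Trim}(\mu,\lambda,\delta)=\mu(\cdot\mid A)$. This removes the fraction $\delta$ of the mass on which $\mu/\pi_\lambda$ is largest, and it needs no normalizing constant.

**Penalty.** Place the origin at the mean of $\mu_0$, and write $\mathrm{Var}\,\mu_0=\int|x|^2d\mu_0$. For $r>0$, let
$$
P_r(x)=p(|x|/r),\qquad p(s)=\begin{cases}(s-1)_+^2,&0\le s\le2,\\ s^2/2-1,&s\ge2.\end{cases}
$$
The derivative $p'(s)=\min\{2(s-1)_+,s\}$ is nondecreasing and $2$-Lipschitz. Hence $P_r$ is convex, $(2/r^2)$-smooth, and nonincreasing in $r$.

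**Proposed algorithms.**

- **MWAPG-T** has parameters $\delta\in(0,\frac18]$, $N_0$ and $N$. Set $\nu_0=\mu_0$, $\delta_j=9^{-j}\delta$, and $N_j=N$ for $j\ge1$. For $j=0,1,\dots$, compute
$$
(X_j,\bar\lambda_j)=\mathrm{Epoch}(\nu_j,\mathrm{Id},N_j),\qquad\rho_j=(X_j)_\#\nu_j,\qquad\nu_{j+1}=\mathrm{Trim}(\rho_j,\bar\lambda_j,\delta_j).
$$
- **MWAPG-P** has one parameter $r>0$. Set $X_0=\mathrm{Id}$, $r_j=jr$, $L_j=L+2/r_j^2$ and $N_j=\lfloor16\,r_j\sqrt{L_j}\rfloor$. For $j=1,2,\dots$, let $X_j$ be the map returned by $\mathrm{Epoch}(\mu_0,X_{j-1},N_j)$, run with the potentials $V_i+P_{r_j}$ and the constant $L_j$. Put $\rho_j=(X_j)_\#\mu_0$.

After $k$ proximal steps in total, each method outputs the measure $\mu_k$ with the smallest $J$ among $\mu_0$ and the proximal iterates so far. In particular, $G_i(\mu_k)\le G_i(\mu_0)$ for all $i$ and $k$.

## 5 Convergence analysis

We begin with the accelerated estimate for one epoch, in a form that keeps track of the weights. All proofs are in the appendices.

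**Lemma 5.1 (Primal–dual bound).** *Let the potentials satisfy (A1), with any additive constants. For $N\ge1$ and every $\rho\in\mathcal P_2$, Algorithm 1 satisfies*
$$
J(X^N_\#\nu)\le J_{\bar\lambda}(\rho)+\frac{2L}{(N+1)^2}\|X^0-Z_\rho\|_\nu^2 .
$$

An epoch thus turns a small distance into a small gap. The next lemma shows that trimming gives the reverse implication.

**Lemma 5.2 (From KL to $\mathcal W_2$).** *Let $0<\delta\le\frac18$ and $\lambda,\lambda'\in\Delta_K$.*

*(a) If $\mathrm{KL}(\mu\|\pi_\lambda)\le\delta/2$, then $\mathcal W_2^2\big(\mathrm{Trim}(\mu,\lambda,\delta),\pi_\lambda\big)\le8C_P\delta$.*

*(b) If $\mathrm{KL}(\pi_\lambda\|\pi_{\lambda'})\le\delta/2$, then $\mathcal W_2^2(\pi_\lambda,\pi_{\lambda'})\le4C_P\delta$.*

The optimal weights $\lambda^*$ are unknown, so we must also show that the averaged weights are accurate enough for trimming.

**Lemma 5.3 (One epoch).** *Let $\nu\in\mathcal P_2^{\rm ac}$, $0<\delta\le\frac18$ and*
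$$
N+1>2\sqrt{L/\delta}\;\mathcal W_2(\nu,\pi^*)+4\sqrt\kappa.\tag{6}
$$
*Let $(X,\bar\lambda)=\mathrm{Epoch}(\nu,\mathrm{Id},N)$ and $\mu=X_\#\nu$. Then $\mathcal E(\mu)$, $\mathrm{KL}(\mu\|\pi_{\bar\lambda})$ and $\mathrm{KL}(\pi^*\|\pi_{\bar\lambda})$ are all at most $\delta/2$.*

Alternating the last two lemmas gives our main result.

**Theorem 5.4 (Linear rate in the convex case).** *Under (A1)–(A2), let*
$$
N_0\ge\big\lfloor2\sqrt{LR_*/\delta}+4\sqrt\kappa\big\rfloor,\qquad N\ge\lfloor33\sqrt\kappa\rfloor .
$$
*Then MWAPG-T satisfies $\mathcal E(\rho_j)\le\frac\delta2\,9^{-j}$ for all $j\ge0$. For $\delta=\frac18$ and the smallest such $N_0$ and $N$,*
$$
u_0(\mu_k)\le\mathcal E(\mu_k)\le\begin{cases}\dfrac{2LR_*}{(k+1)^2},&1\le k\le N_0,\\[3mm] \exp\Big(-\dfrac{k-N_0}{16\sqrt{LC_P}}\Big),&k\ge N_0.\end{cases}
$$
*In particular, for $0<\epsilon\le1$ we have $\mathcal E(\mu_k)\le\epsilon$ whenever*
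$$
k\ge6\sqrt{LR_*}+\sqrt{LC_P}\,\big(4+16\log(1/\epsilon)\big).
$$

The epoch lengths can be found by doubling.

**Corollary 5.5.** *Given $0<\epsilon\le\frac19$, let $q=\lfloor\log_9(1/\epsilon)\rfloor$. For $n=0,1,\dots$, run epochs $0,\dots,q$ of MWAPG-T from $\mu_0$, with $\delta=\frac18$, $N=2^n$ and $N_0=q2^n$. Keep the iterate with the smallest $J$. Its gap is at most $\epsilon$ after $O\big(\sqrt{LR_*}+\sqrt\kappa\log(1/\epsilon)\big)$ steps in total, with an absolute implied constant.*

We now keep the base measure fixed. The following inequality takes the place of strong convexity.

**Proposition 5.6 (Quadratic growth on the cone).** *Let $\pi=e^{-V-P_r}$ be a probability density, with $V:\mathbb R^d\to(-\infty,+\infty]$ convex. For every $\nu\in\mathcal P_2^{\rm ac}$ and every $X\in\mathcal K_\nu$,*
$$
\|X-Z_\pi\|_\nu^2\le32\,r^2\,\mathrm{KL}(X_\#\nu\,\|\,\pi).
$$
*In particular, this holds for every log-concave density supported in a ball of radius $r$.*

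**Theorem 5.7 (Fixed base measure).** *Under (A1)–(A2), MWAPG-P has the following properties.*

*(a) For every $r>0$, there are $C,c>0$, depending on the instance and on $r$, such that $u_0(\mu_k)\le\mathcal E(\mu_k)\le Ce^{-c\sqrt k}$.*

*(b) If $r\ge3\big(\sqrt{R_*}+\sqrt{\mathrm{Var}\,\mu_0}\big)$ and $0<\epsilon\le1$, then $\mathcal E(\mu_k)\le\epsilon$ whenever*
$$
k\ge9\,r\sqrt L\;\log_2^2\frac{4\,(u_0(\mu_0)+2)}{\epsilon}.
$$

The original methods do not attain such rates.

**Proposition 5.8 (Lower bound for MWAPG).** *Let $d=1$, $K=2$, $V_{1,2}(x)=\sqrt{1+(x\mp1)^2}$ and $L=1$. Let $\mu_0((x,\infty))=e^2/(x\log x)^2$ for $x\ge e$. Then (A1)–(A2) hold. The iterates of MWPG and MWAPG-C (Nguyen, 2026, Algorithm 1) with $\nu=\mu_0$ and $X^0=\mathrm{Id}$ satisfy*
$$
u_0(X^k_\#\mu_0)\ge\frac c{(k\log k)^2}
$$
*for some $c>0$ and all large $k$. This holds for the plain and monotone versions, with or without restarts.*

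**Remark 5.9.** For strongly convex potentials, Theorem 5.4 replaces $L/m$ by $LC_P$, which can be arbitrarily smaller. When $C_P$ is close to $1/m$, the bound of Nguyen (2026, Theorem 5.4) remains preferable, because it has a better constant and no term $\sqrt{LR_*}$.

## 6 Implementation

**MWAPG-P.** An implementation of MWAPG needs only a frozen anchor, the restart schedule, and the explicit function $P_r$ added to the potentials.

**MWAPG-T.** Trimming needs the log-density along each trajectory, up to a constant. It starts from $\log\mu_0$ and is updated by
$$
\log\rho_j(X_j(x))=\log\nu_j(x)-\log\det\nabla X_j(x).
$$
The neural proximal step of Nguyen (2026) already evaluates this log-determinant. To sample $\rho_j$, draw a point from $\mu_0$, apply $X_0,\dots,X_j$ in turn, and start again if the point is trimmed on the way. A draw survives with probability $\prod_{i<j}(1-\delta_i)\ge1-\frac98\delta$, whatever the target accuracy.

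## 7 Conclusion

For smooth log-concave targets, the $O(1/k^2)$ rate for problem (1) improves to $e^{-c\sqrt k}$ with the same oracles. With trimming, it improves to a linear rate governed by $\sqrt{LC_P}$. Like the theorems they improve, our results count exact proximal steps, and they do not address the cost of such a step or finite-particle errors. We leave open whether the accelerated linear rate is possible without trimming, and whether it is optimal when trimming is allowed.

## A Known results and proof of Proposition 3.2

We use the following published results.

- **(F1)** (Bobkov, 1999.) A log-concave probability density $\pi$ has Poincaré constant at most $c_0\int|x|^2d\pi$, where $c_0$ is absolute.
- **(F2)** (Liu, 2020.) If $\pi=e^{-V}$, with $V\in C^1$, has Poincaré constant at most $C$, then $\mathcal W_2^2(\rho,\pi)\le2C\chi^2(\rho\|\pi)$ for all probability measures $\rho\ll\pi$.
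- **(F3)** (McCann, 1997.) Let $X=\nabla\varphi\in\mathcal K_\nu$, and let $\nu$ and $\mu=X_\#\nu$ have densities. Then $\nu$-a.e. the Alexandrov Hessian $\nabla^2\varphi$ is positive definite and $\nu=\mu(X)\det\nabla^2\varphi$.
- **(F4)** (Borell, 1974.) If $\pi$ is log-concave and $B$ is a symmetric convex set with $\pi(B)=\theta>\frac12$, then $\pi((tB)^c)\le\theta\big(\frac{1-\theta}\theta\big)^{(t+1)/2}$ for $t\ge1$.

**Step 1 (regularity).** An integrable log-concave function decays exponentially. Hence $e^{-V_\lambda}\le\max_ie^{-V_i}\le Ce^{-c|x|}$. Smoothness gives $|V_i|\le C(1+|x|^2)$. By dominated convergence, $\Lambda$ is continuous on $\Delta_K$, and the $\pi_\lambda$ have finite entropy and uniformly bounded second moments.

For the same reason, along a segment $\lambda_s=(1-s)\lambda+s\lambda'$ the function $a(s)=\Lambda(\lambda_s)$ is $C^2$ on $[0,1]$, with
$$
a'(s)=\int(V_\lambda-V_{\lambda'})\,d\pi_{\lambda_s},\qquad a''(s)=\mathrm{Var}_{\pi_{\lambda_s}}(V_\lambda-V_{\lambda'})\ge0.\tag{7}
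$$

**Step 2 (the minimizer).** Let $\lambda^*$ minimize $\Lambda$ on $\Delta_K$, and let $\pi^*=\pi_{\lambda^*}$. On the segment from $\lambda^*$ to the $i$th vertex we have $a'(0)\ge0$, which means $J_i(\pi^*)\le J_{\lambda^*}(\pi^*)$. Therefore $J(\pi^*)=J_{\lambda^*}(\pi^*)=-\Lambda(\lambda^*)$. By (2),
$$
J(\mu)\ge J_{\lambda^*}(\mu)=J(\pi^*)+\mathrm{KL}(\mu\|\pi^*).
$$
This proves minimality, uniqueness and (3). With our constants, $J_\lambda(\mu_0)=0$, so $\Lambda(\lambda)=\mathrm{KL}(\mu_0\|\pi_\lambda)$ and $\Lambda(\lambda^*)=u_0(\mu_0)$. $\square$

**Bounds on $\kappa$.** Step 1 and (F1) give $C_P<\infty$. Let $\bar x$ be the mean of $\pi^*$. Integration by parts gives
$$
\int(x_1-\bar x_1)\,\partial_1V_{\lambda^*}\,d\pi^*=1,\qquad\int(\partial_1V_{\lambda^*})^2d\pi^*=\int\partial_{11}V_{\lambda^*}\,d\pi^*\le L.
$$
By Cauchy–Schwarz, $L\,\mathrm{Var}_{\pi^*}(x_1)\ge1$. Hence
$$
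\kappa\ge1,\qquad L\int|x|^2d\pi^*\ge1.\tag{8}
$$

## B Proof of the primal–dual bound (Lemma 5.1)

We follow the FISTA argument as in Nguyen (2026), but retain the weights. Write $J(X)$ for $J(X_\#\nu)$, and likewise for $J_\lambda$. We may assume $H(\rho)<\infty$. Let $Z=Z_\rho$.

**Step 1 (one step).** Let $\Phi=\sum_i\lambda_i^k\psi_i+h+\frac L2\|\cdot-Y^k\|_\nu^2$. It is $L$-strongly convex, and by (5) it is minimized at $X^{k+1}$. Smoothness of the $\tilde F_i$ and the first part of (5) give $J(X^{k+1})\le\Phi(X^{k+1})$. Convexity gives $\psi_i\le\tilde F_i$. So for $W\in\mathcal K_\nu$,
$$
\begin{aligned}
J(X^{k+1})&\le\Phi(W)-\tfrac L2\|W-X^{k+1}\|_\nu^2\\
&\le J_{\lambda^k}(W)+\tfrac L2\|W-Y^k\|_\nu^2-\tfrac L2\|W-X^{k+1}\|_\nu^2 .
\end{aligned}
$$

**Step 2 (comparison point).** Let $t=t_{k+1}\ge1$ and $W=(1-\frac1t)X^k+\frac1tZ\in\mathcal K_\nu$. By convexity and $J_{\lambda^k}\le J$,
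$$
J_{\lambda^k}(W)\le(1-\tfrac1t)J(X^k)+\tfrac1tJ_{\lambda^k}(Z).
$$
For $k=0$ the first term on the right is absent. With $U^k=X^{k-1}+t_k(X^k-X^{k-1})$, direct substitution gives $t(W-Y^k)=Z-U^k$ and $t(W-X^{k+1})=Z-U^{k+1}$.

**Step 3 (summation).** Multiply the result of Step 1 by $t^2$ and use $t^2-t=t_k^2$:
$$
t_{k+1}^2J(X^{k+1})-t_k^2J(X^k)\le t_{k+1}J_{\lambda^k}(Z)+\tfrac L2\|Z-U^k\|_\nu^2-\tfrac L2\|Z-U^{k+1}\|_\nu^2 .
$$
Summing over $k<N$, with $U^0=X^0$, gives
$$
t_N^2J(X^N)\le t_N^2J_{\bar\lambda}(Z)+\tfrac L2\|Z-X^0\|_\nu^2 .
$$
Finally, $t_1=1$ and $t_{k+1}\ge t_k+\frac12$ imply $t_N\ge(N+1)/2$. $\square$

## C Proof of the transport bounds (Lemma 5.2)

Let $\phi(t)=t\log t-t+1\ge0$, so that $\mathrm{KL}(f\pi\|\pi)=\int\phi(f)\,d\pi$. We use the pointwise inequality behind Pinsker's inequality,
$$
(t-1)^2\le\tfrac23(t+2)\,\phi(t)\qquad(t\ge0).\tag{9}
$$
It holds because $(2t+4)\phi(t)-3(t-1)^2$ and its derivative vanish at $t=1$, and its second derivative is $4\phi(t)/t\ge0$.

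**(a)** Write $\pi=\pi_\lambda$ and $f=\mu/\pi$. By the definition of $A$, there is $M>0$ with $f\le M$ on $A$ and $f\ge M$ on $A^c$.

The function $\phi(t)/t=\log t-1+1/t$ increases on $[1,\infty)$ and exceeds $\frac12$ at $t=4$. If $M>4$, then
$$
\mathrm{KL}(\mu\|\pi)\ge\int_{A^c}\frac{\phi(f)}f\,d\mu>\frac\delta2,
$$
contrary to the hypothesis. So $f\le4$ on $A$, and (9) gives $\int_A(f-1)^2d\pi\le4\,\mathrm{KL}(\mu\|\pi)\le2\delta$.

Next, $\pi(A^c)\le\delta$. Indeed, $\pi(A^c)\le\mu(A^c)$ if $M\ge1$, and $\pi(A)\ge\mu(A)$ if $M<1$. Therefore
$$
\chi^2\big(\mu(\cdot\mid A)\,\|\,\pi\big)=\frac{\mathrm{Var}_\pi(f\mathbf 1_A)}{(1-\delta)^2}\le\frac{\int(f\mathbf 1_A-1)^2d\pi}{(1-\delta)^2}\le\frac{3\delta}{(7/8)^2}\le4\delta .
$$
The claim follows from (F2).

**(b)** Write $\pi=\pi_\lambda$, $\pi'=\pi_{\lambda'}$ and $D=\frac12\int\frac{(\pi-\pi')^2}{\pi+\pi'}$. By (9), $\frac{(t-1)^2}{t+1}\le\frac43\phi(t)$. Taking $t=\pi/\pi'$ gives $D\le\frac23\mathrm{KL}(\pi\|\pi')\le\delta/3$.

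The harmonic mean $2\pi\pi'/(\pi+\pi')$ has integral $1-D$. Let $\omega$ be its normalization. Then
$$
\chi^2(\omega\|\pi)+\chi^2(\omega\|\pi')=\int\omega^2\,\frac{\pi+\pi'}{\pi\pi'}-2=\frac{2D}{1-D}\le\delta .
$$
By the triangle inequality and (F2),
$$
\mathcal W_2^2(\pi,\pi')\le2\mathcal W_2^2(\omega,\pi)+2\mathcal W_2^2(\omega,\pi')\le4C_P\delta.\qquad\square
$$

## D Proof of Lemma 5.3 (one epoch)

**Step 1 (comparison with nearby Pareto points).** Condition (6) is equivalent to
$$
\frac{2L}{(N+1)^2}\Big(\mathcal W_2(\nu,\pi^*)+2\sqrt{C_P\delta}\Big)^2<\frac\delta2 .
$$
Apply Lemma 5.1 with $X^0=\mathrm{Id}$ and $\rho=\pi_\lambda$, and bound $\mathcal W_2(\nu,\pi_\lambda)$ by the triangle inequality and Lemma 5.2(b). For every $\lambda\in\Delta_K$, this gives
$$
\mathrm{KL}(\pi^*\|\pi_\lambda)\le\tfrac\delta2\quad\Longrightarrow\quad J(\mu)<J_{\bar\lambda}(\pi_\lambda)+\tfrac\delta2.\tag{10}
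$$

**Step 2 (a three-point inequality).** Let $\lambda_s=(1-s)\lambda^*+s\bar\lambda$, $p_s=\pi_{\lambda_s}$ and $a(s)=\Lambda(\lambda_s)$. By (7),
$$
\mathrm{KL}(p_s\|p_t)=a(t)-a(s)-a'(s)(t-s).
$$
Using (2) and the convexity of $a$, we obtain for $s\in[0,1]$
$$
\begin{aligned}
J_{\bar\lambda}(\pi^*)-J_{\bar\lambda}(p_s)&=\mathrm{KL}(p_0\|p_1)-\mathrm{KL}(p_s\|p_1)\\
&=\mathrm{KL}(p_0\|p_s)+(1-s)\big(a'(s)-a'(0)\big)\ge\mathrm{KL}(\pi^*\|p_s).
\end{aligned}\tag{11}
$$

**Step 3 (the weights).** Suppose that $\mathrm{KL}(\pi^*\|\pi_{\bar\lambda})>\delta/2$. By continuity, $\mathrm{KL}(\pi^*\|p_s)=\delta/2$ for some $s$. Then (10) and (11) give
$$
J(\mu)<J_{\bar\lambda}(p_s)+\tfrac\delta2\le J_{\bar\lambda}(\pi^*)\le J(\pi^*).
$$
This contradicts the minimality of $\pi^*$. Hence $\mathrm{KL}(\pi^*\|\pi_{\bar\lambda})\le\delta/2$.

**Step 4 (the gaps).** We may now take $\lambda=\bar\lambda$ in (10), so $J(\mu)-J_{\bar\lambda}(\pi_{\bar\lambda})<\delta/2$. The left side is at least $\mathrm{KL}(\mu\|\pi_{\bar\lambda})$, by $J\ge J_{\bar\lambda}$ and (2). It is also at least $\mathcal E(\mu)$, because $J_{\bar\lambda}(\pi_{\bar\lambda})\le J_{\bar\lambda}(\pi^*)\le J(\pi^*)$. $\square$

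## E Proof of Theorem 5.4 (linear rate)

**Step 1 (induction).** We show that $(\nu_j,\delta_j,N_j)$ satisfies (6) for every $j$. For $j=0$, this is the choice of $N_0$.

Suppose it holds for $j$. Lemma 5.3 gives $\mathcal E(\rho_j)\le\delta_j/2$. In particular $\rho_j$ has finite entropy, so $\nu_{j+1}\in\mathcal P_2^{\rm ac}$ is well defined. The same lemma verifies the hypotheses of both parts of Lemma 5.2, and therefore
$$
\begin{aligned}
\mathcal W_2(\nu_{j+1},\pi^*)&\le\mathcal W_2(\nu_{j+1},\pi_{\bar\lambda_j})+\mathcal W_2(\pi_{\bar\lambda_j},\pi^*)\\
&\le(2\sqrt2+2)\sqrt{C_P\delta_j}=(6\sqrt2+6)\sqrt{C_P\delta_{j+1}} .
\end{aligned}
$$
So the right side of (6) for $j+1$ is at most $(12\sqrt2+16)\sqrt\kappa<33\sqrt\kappa<N+1$. This completes the induction and proves $\mathcal E(\rho_j)\le\frac\delta29^{-j}$.

**Step 2 (rate).** For $k\le N_0$, apply Lemma 5.1 to the first $k$ steps, with $\rho=\pi^*$, and use $J_{\bar\lambda}\le J$.

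For $k\ge N_0$, epoch $j=\lfloor(k-N_0)/N\rfloor$ is complete. With $\delta=\frac18$,
$$
\mathcal E(\mu_k)\le\tfrac1{16}\,9^{-j}\le9^{-(k-N_0)/N}\le\exp\Big(-\frac{k-N_0}{16\sqrt\kappa}\Big),
$$
because $N\le33\sqrt\kappa$ and $33/\log9<16$. The step count follows from $N_0\le6\sqrt{LR_*}+4\sqrt\kappa$. $\square$

**Proof of Corollary 5.5.** Let
$$
B=\max\big\{33\sqrt\kappa,\ (6\sqrt{LR_*}+4\sqrt\kappa)/q\big\}.
$$
By (8), $B\ge1$, so the first $n$ with $2^n\ge B$ has $2^n\le2B$. Theorem 5.4 applies to run $n$ and gives $\mathcal E(\rho_q)\le9^{-q}/16\le\epsilon$. Runs $0,\dots,n$ take at most $q2^{n+2}\le8qB$ steps. $\square$

## F Proof of Proposition 5.6 (quadratic growth)

Let $\mu=X_\#\nu$, and assume that $E=\mathrm{KL}(\mu\|\pi)$ is finite. Put $Z=Z_\pi$, $M=\frac12(X+Z)$ and $\bar\mu=M_\#\nu$. For a function $g$, define the midpoint defect
$$
\mathsf Dg=\tfrac12g(X)+\tfrac12g(Z)-g(M).
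$$
Write $|x|^2/(2r^2)=P_r(x)+w(x)$. As a function of $s=|x|/r$, the function $w$ has derivative $s$ on $[0,1]$, $2-s$ on $[1,2]$, and $0$ afterwards. Hence $0\le w\le1$, and $w$ is $(1/r)$-Lipschitz. By the parallelogram identity,
$$
\frac{\|X-Z\|_\nu^2}{8r^2}=\int\mathsf DP_r\,d\nu+\int\mathsf Dw\,d\nu.\tag{12}
$$

**Step 1 (pointwise convexity).** The log-concave density $\pi$ is bounded, so $H(\pi)$ and $H(\mu)$ are finite. By convexity of $h$, the measure $\bar\mu$ also has finite entropy, and thus has a density.

Apply (F3) to $X$, $Z$ and $M$. The Hessian for $M$ is the average of the other two, so concavity of $\log\det$ gives, $\nu$-a.e.,
$$
\log\bar\mu(M)\le\tfrac12\log\mu(X)+\tfrac12\log\pi(Z).
$$
The points $X$ and $Z$ lie a.e. in the convex set $\{V<\infty\}$, and so does $M$. Convexity of $V$ gives
$$
-\log\pi(M)\le-\tfrac12\log\pi(X)-\tfrac12\log\pi(Z)-\mathsf DP_r .
$$
Set $\ell=\log\frac\mu\pi(X)$ and $\bar\ell=\log\frac{\bar\mu}\pi(M)$. Adding the two inequalities yields
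$$
\bar\ell\le\tfrac12\ell-\mathsf DP_r\le\tfrac12\ell.\tag{13}
$$
We have $\int\ell\,d\nu=E$ and $\int\bar\ell\,d\nu=\mathrm{KL}(\bar\mu\|\pi)\ge0$. Hence both functions are integrable, and
$$
\int\mathsf DP_r\,d\nu\le\tfrac12E.\tag{14}
$$

**Step 2 (the bounded part).** For a bounded $g\ge0$ and a probability measure $\rho=f\pi$, the inequality $f-1\le f\log f$ gives
$$
\int g\,d\rho-\int g\,d\pi\le\int g\log f\,d\rho .
$$
We use this with $(\rho,g)=(\mu,w)$ and with $(\rho,g)=(\bar\mu,1-w)$. Together with (13), it gives
$$
\int[w(X)-w(Z)]\,d\nu\le\int w(X)\,\ell\,d\nu,
$$
$$
\int[w(Z)-w(M)]\,d\nu\le\int(1-w(M))\,\bar\ell\,d\nu\le\tfrac12\int(1-w(M))\,\ell\,d\nu .
$$
Add half of the first inequality to the second. With $y=\frac12\big(w(X)-w(M)\big)$, the result is
$$
\int\mathsf Dw\,d\nu\le\tfrac12E+\int y\,\ell\,d\nu.\tag{15}
$$

**Step 3 (the cross term).** We have $|y|\le\frac12$ and $|y|\le|X-Z|/(4r)$. Also
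$$
e^{-\ell}=e^{-y}e^{y-\ell}\ge(1-y)e^{y-\ell}\ge(1-y)(1+y-\ell),
$$
which rearranges to $y\ell\le y^2+\ell-1+e^{-\ell}$. Since $\int e^{-\ell}d\nu=\pi(\{\mu>0\})\le1$,
$$
\int y\,\ell\,d\nu\le\frac{\|X-Z\|_\nu^2}{16r^2}+E.\tag{16}
$$

**Step 4 (conclusion).** Inserting (14)–(16) in (12) gives
$$
\frac{\|X-Z\|_\nu^2}{8r^2}\le2E+\frac{\|X-Z\|_\nu^2}{16r^2},
$$
that is, $\|X-Z\|_\nu^2\le32r^2E$. The last statement of the proposition follows after a translation, because $P_r=0$ on $\{|x|\le r\}$. $\square$

## G Proof of Theorem 5.7 (fixed base measure)

**Step 1 (contraction).** Let $J^{(j)}(\mu)=J(\mu)+\int P_{r_j}d\mu$, and let $\rho_0=\mu_0$. The potentials $V_i+P_{r_j}$ satisfy (A1) with the constant $L_j$. By Proposition 3.2, the minimizer of $J^{(j)}$ has the form $\pi^{(j)}\propto e^{-V_\lambda-P_{r_j}}$ for some $\lambda$, and $\mathrm{KL}(\cdot\|\pi^{(j)})\le J^{(j)}-\min J^{(j)}$.

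Lemma 5.1 with $\rho=\pi^{(j)}$, followed by Proposition 5.6, gives
$$
J^{(j)}(\rho_j)-\min J^{(j)}\le\frac{64L_jr_j^2}{(N_j+1)^2}\,\mathrm{KL}(\rho_{j-1}\|\pi^{(j)})\le\tfrac14\big[J^{(j)}(\rho_{j-1})-\min J^{(j)}\big].
$$
Define
$$
e_0=J^{(1)}(\mu_0)-J(\pi^*),\qquad e_j=J^{(j)}(\rho_j)-J(\pi^*),\qquad b_j=\int P_{r_j}d\pi^* .
$$
The functionals $J^{(j)}$ decrease with $j$ and dominate $J$. Moreover, $\min J^{(j)}\le J(\pi^*)+b_j$. Hence
$$
\mathcal E(\rho_j)\le e_j\le\tfrac14e_{j-1}+b_j\qquad(j\ge1).\tag{17}
$$

**Step 2 (bias).** Let $\tau=3\big(\int|x|^2d\pi^*\big)^{1/2}$. By Markov's inequality, $\pi^*(|x|\le\tau)\ge8/9$. By (F4), for $t\ge1$,
$$
\pi^*(|x|>t\tau)\le8^{-(t+1)/2}\le e^{-1-t}.
$$
Since $p(s)\le(s-1)_+^2$, for $r_j\ge\tau$ we obtain
$$
b_j\le\frac1{r_j^2}\int_0^\infty2s\,e^{-1-(r_j+s)/\tau}ds=\frac{2\tau^2}{e\,r_j^2}\,e^{-r_j/\tau}\le e^{-jr/\tau}.\tag{18}
$$

**Step 3 (rate).** For any $r>0$, (17) and (18) show that $e_j$ decays geometrically. The first $j$ epochs take $O(j^2)$ steps, which proves (a).

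In case (b), the triangle inequality gives $\tau\le3(\sqrt{R_*}+\sqrt{\mathrm{Var}\,\mu_0})\le r$. So $b_j\le2^{-j}$ for all $j\ge1$. Put $A=u_0(\mu_0)+2$. Since $P_r\le|x|^2/(2r^2)$, we have $e_0\le A$. Induction in (17) then gives $e_j\le2^{-j}A$.

By (8), $Lr^2\ge9$, so $N_j\le16\sqrt{Lr^2j^2+2}\le18\,jr\sqrt L$. The first $j$ epochs therefore take at most $9r\sqrt L\,j(j+1)$ steps. Take $j=\lceil\log_2(A/\epsilon)\rceil$, for which $j+1\le\log_2(4A/\epsilon)$. $\square$

## H Proof of Proposition 5.8 (lower bound)

The potentials are convex, with $|V_i'|\le1$, $V_i''\le1$ and $|x|-1\le V_i\le|x|+2$. The measure $\mu_0$ has a bounded density and a finite second moment. So (A1)–(A2) hold.

Fix $k\ge1$. Let $B=(4k^2,\infty)$, $\beta=\mu_0(B)$, and $[X]=\beta^{-1}\int_BX\,d\mu_0$.

**Step 1 (one proximal step).** Let $Z$ be the result of a proximal step at $Y$. Whatever the anchor, the inclusion in (5) holds, so $\xi=Y-Z-V_\lambda'\circ Y\in\partial h(Z)$ for some $\lambda\in\Delta_K$.

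The map $Z$ is nondecreasing, and $Z_\#\mu_0$ has a density. Adding $\mathbf 1_B\in\mathcal K_{\mu_0}$ to $Z$ shifts the part of this density above some point to the right by one. Thus $h(Z+\mathbf 1_B)=h(Z)$, and the subgradient inequality gives $[\xi]\le0$. Since $|V_\lambda'|\le1$, we conclude that $[Z-Y]\ge-1$.

**Step 2 (momentum).** With $U^0=X^0=\mathrm{Id}$, each of the listed methods has the form
$$
Y^j=(1-\tfrac1{\tau_j})X^j+\tfrac1{\tau_j}U^j,\qquad U^{j+1}=U^j+\tau_j(Z^{j+1}-Y^j),\qquad X^{j+1}\in\{X^j,Z^{j+1}\}.
$$
Here $Z^{j+1}$ is the proximal step at $Y^j$. We have $\tau_j=1$ for MWPG and $\tau_j=t_{j+1}$ for MWAPG-C. A restart replaces $U^{j+1}$ by $X^{j+1}$ and resets the sequence $t$. In all cases $1\le\tau_j\le j+1$.

These formulas give $Z^{j+1}=(1-\frac1{\tau_j})X^j+\frac1{\tau_j}U^{j+1}$. By Step 1, the quantity $\min\{[X^j],[U^j]\}$ therefore falls by at most $j+1$ at step $j$. Hence
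$$
[X^k]\ge4k^2-\tfrac12k(k+1)\ge3k^2 .
$$

**Step 3 (merit function).** Let $\mu=X^k_\#\mu_0$ and $g(x)=\frac12(x-2k^2)_+$. Then
$$
\int g\,d\mu\ge\tfrac\beta2\big([X^k]-2k^2\big)\ge\tfrac12\beta k^2 .
$$
We have $\pi_\lambda\le Ce^{-|x|}$ uniformly in $\lambda$, so
$$
\log\int e^gd\pi_\lambda\le\int(e^g-1)\,d\pi_\lambda\le2Ce^{-2k^2}.
$$
The variational inequality $\mathrm{KL}(\mu\|\pi_\lambda)\ge\int g\,d\mu-\log\int e^gd\pi_\lambda$ now yields
$$
u_0(\mu)\ge\frac{e^2}{32\,k^2\log^2(4k^2)}-2Ce^{-2k^2},
$$
which proves the claim. $\square$
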